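\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amssymb,mathtools,xspace}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Adam}{\texttt{Adam}\xspace}
\newcommand{\AdamMCMC}{\texttt{AdamMCMC}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\theta}{\vartheta}
\renewcommand{\phi}{\varphi}

\title{Convergence of \AdamMCMC: A Short Proof by Doeblin's Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Posterior sampling gives reliable uncertainties for a neural network only if the sampler approaches the right distribution. For the \AdamMCMC chain with momentum parameter $\beta$, Bieringer, Kasieczka, Steffen and Trabs bound the total variation distance to the Gibbs posterior after $k$ steps by a multiple of $(1-a)^k+b\beta$. We give a short, self-contained proof of this theorem. It rests on one observation: after a single step, all distributions that obey a fixed first moment bound share a common component, and their normalized remainders obey the same bound. Apart from the invariance of the target, the only tools are the triangle inequality and Markov's inequality. The same proof gives geometric convergence to the exact posterior for every $\beta<1$.
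\end{abstract}

\section{Introduction}

Bayesian neural networks express the uncertainty of a fit through a posterior distribution on the weights. Markov Chain Monte Carlo (MCMC) methods sample from this distribution, and it is natural to guide their proposals by a successful optimizer such as \Adam \citep{kingma}. This requires care, since adaptive step sizes without a correction can bias a sampler substantially \citep{rensmeyer}.

\Citet{bkst} place the \Adam update inside a Metropolis-Hastings (M-H) step and call the result \AdamMCMC. For the version with noisy momenta, their main theorem bounds the total variation distance to the Gibbs posterior by a multiple of $(1-a)^k+b\beta$, where $\beta$ is the larger of the two momentum parameters. They leave convergence for $\beta>0$ open.\footnote{We refer throughout to the revised preprint, where this bound is Theorem~2. An earlier abstract announced convergence.}

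Their proof, the only one we know of, adapts a strategy of \citet{chauveau}. It derives one recursion for the relative error of the joint density of weights and momenta and another for that of the weights. As the weights alone are not Markovian, the second recursion has a remainder. This is controlled through a total variation estimate for Gaussians \citep{devroye} and produces the term $b\beta$.

A much shorter argument, due to Doeblin, is available when all transition probabilities of a chain share a common component. Here the unbounded momenta prevent this. The usual remedy is Harris' theorem, see \citet{douc} for time-dependent kernels. Its short proofs by \citet{hairer} and \citet{canizo} use either a tuned weighted norm with a case distinction or a coupled system of two recursions.

We need neither the density recursions nor Harris' theorem, and instead proceed by
\begin{itemize}
\item running Doeblin's argument on the joint chain, within the class of distributions whose mean momentum norm is at most a fixed $R$. The momentum update pushes this mean strictly below $R$, which leaves room to remove a common component and renormalize without leaving the class.
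\item reading off the bound $(1-a)^k$, with $a$ uniform for $\beta$ bounded away from one. This contains the theorem of \citet{bkst}, with constants independent of $\beta$, and answers their convergence question.
\end{itemize}

The device of subtracting a common part while staying in a fixed class is not ours. It comes from the coupling method for expanding maps \citep{young,zweimueller,ott}. Our closest model is \citet[Lemma~3.4]{kkm}, where the class is defined by a H\"older bound on log-densities. The use of Markov's inequality to obtain the common part is standard, cf.\ \citet[Lemma~3.1]{canizo}. \Citet{forre} also restricts Doeblin's argument to a class, namely distributions dominated by a multiple of the target. That class is not stable under renormalization, so no rate results.

Section~\ref{sec:chain} defines the chain. Section~\ref{sec:results} states the results, which are proved in Appendix~\ref{sec:proofs}, and Section~\ref{sec:conc} concludes.

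\section{Metropolis-Hastings with Noisy \Adam Momenta}\label{sec:chain}

Let $\Omega\subset\R^P$ be a bounded Borel set of positive volume, $L_n$ the empirical loss and $\lambda>0$ the inverse temperature. Under the uniform prior on $\Omega$, the Gibbs posterior $\Pi_\lambda$ has the density
\[
p_\lambda(\theta)\propto \exp(-\lambda L_n(\theta))\,\mathbf 1_\Omega(\theta).
\]
We write $|\cdot|$ for the Euclidean norm and $\phi_{x,\Sigma}$ for the density of $\mathcal N(x,\Sigma)$, or $\phi_{x,s^2}$ if $\Sigma=s^2I_P$. Distributions are identified with their densities, and $\TV(\mu,\eta)=\sup_A|\mu(A)-\eta(A)|$.

The chain $(\theta^{(k)},m^{(k)})_{k\ge0}$ takes values in $\Omega\times\R^{2P}$. Its momenta $m=(m_1,m_2)$ track
\[
g(\theta)=(g_1(\theta),g_2(\theta)):=\big(\nabla L_n(\theta),\nabla L_n(\theta)^2\big),
\]
with the square taken entrywise. Fix $\beta_1,\beta_2\in[0,1)$ and $\gamma,\delta,\sigma,\sigma_\nabla,\rho_1,\rho_2>0$, and put $\beta:=\max\{\beta_1,\beta_2\}$. The \emph{augmented target} is
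\begin{equation}\label{eq:target}
f(\theta,m):=p_\lambda(\theta)f(m|\theta),\qquad
f(m|\theta):=\prod_{l=1}^2\phi_{g_l(\theta),s_l^2}(m_l),\qquad
s_l^2:=\frac{\rho_l^2}{1-\beta_l^2}.
\end{equation}

A transition from the state $(\theta,m)$ at time $k$ has two parts. First, the \emph{momentum update} replaces $m$ by
\begin{equation}\label{eq:momentum}
\tilde m_l=\beta_lm_l+(1-\beta_l)g_l(\theta)+\rho_lZ_l,\qquad l=1,2,
\end{equation}
with fresh independent $Z_1,Z_2\sim\mathcal N(0,I_P)$. We denote the density of $\tilde m$ by $q_2(\tilde m|\theta,m)$.

Second, the \emph{M-H step} keeps $\tilde m$ fixed and proposes new weights $\tau$ from
\begin{equation}\label{eq:proposal}
q_{1,k}(\tau|\theta,\tilde m):=\phi_{\theta-u_k,\Sigma_k}(\tau),\qquad
\Sigma_k:=\sigma^2I_P+\sigma_\nabla^2u_ku_k^\top,
\end{equation}
where the \Adam step $u_k=u_k(\tilde m)$ has the entries
\begin{equation}\label{eq:adam}
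u_{k,i}:=\frac{\gamma\,\tilde m_{1,i}}{1-\beta_1^{k+1}}
\bigg(\Big(\frac{|\tilde m_{2,i}|}{1-\beta_2^{k+1}}\Big)^{1/2}+\delta\bigg)^{-1},\qquad i=1,\dots,P.
\end{equation}
The next state is $(\tau,\tilde m)$ with probability
\begin{equation}\label{eq:accept}
\alpha_k(\tau|\theta,\tilde m):=\min\bigg\{1,\frac{f(\tau,\tilde m)\,q_{1,k}(\theta|\tau,\tilde m)}{f(\theta,\tilde m)\,q_{1,k}(\tau|\theta,\tilde m)}\bigg\},
\end{equation}
and $(\theta,\tilde m)$ otherwise. Here $\alpha_k:=0$ if $\tau\notin\Omega$ or the denominator vanishes. This is the chain in both theorems of \citet{bkst}, whose correction term $C(\theta,\tau)$ equals $f(\tilde m|\tau)/f(\tilde m|\theta)$.

Let $Q$ and $H_k$ be the Markov kernels of the two parts. A full transition then maps a distribution $\mu$ to $\mu K_k$, where $K_k:=QH_k$.

\section{Convergence to the Gibbs Posterior}\label{sec:results}

We begin with the invariance result of \citet[Theorem~1]{bkst}, which we reprove to keep the argument self-contained.

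\begin{thm}\label{thm:invariance}
For any proposal densities $q_{1,k}$, the kernels $Q$ and $H_k$ are reversible with respect to $f$. Hence $fK_k=f$ for all $k\ge0$.
\end{thm}

The main theorem follows. Its constants may depend on $\Omega$, on the bounds for $L_n$ and $\nabla L_n$ and on $\lambda,\gamma,\delta,\sigma,\sigma_\nabla,\rho_1,\rho_2$. They do not depend on $k$, $\beta_1$, $\beta_2$ or the distribution of $\theta^{(0)}$.

\begin{thm}\label{thm:main}
Let $L_n$ and $\nabla L_n$ be bounded on $\Omega$ and let $q_{1,k}$ be given by \eqref{eq:proposal}. Draw $\theta^{(0)}$ from any distribution on $\Omega$ and then $m^{(0)}$ from $f(\cdot|\theta^{(0)})$. For every $r\in(0,1)$ there is $a_r\in(0,1)$ such that
\begin{equation}\label{eq:geometric}
\TV\big(\mathbb P^{\theta^{(k)}},\Pi_\lambda\big)\le(1-a_r)^k\qquad\text{for all }k\ge0\text{ and }\beta\le r.
\end{equation}
In particular, with $a=a_{1/2}$,
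\begin{equation}\label{eq:original}
\TV\big(\mathbb P^{\theta^{(k)}},\Pi_\lambda\big)\le(1-a)^k+2\beta\qquad\text{for all }k\ge0\text{ and }\beta<1.
\end{equation}
\end{thm}

Inequality \eqref{eq:original} is Theorem~2 of \citet{bkst}, with $b=2$ and implicit constant one. Their assumption that $\theta^{(0)}$ has a bounded density with support $\Omega$ is not needed. Inequality \eqref{eq:geometric} shows that there is no asymptotic bias, even for momentum parameters close to one.

Although their theorem concerns total variation, their proof also bounds the relative error of the density of $\theta^{(k)}$. Time reversal recovers this as well, again without the term $b\beta$.

\begin{cor}\label{cor:density}
In the setting of Theorem~\ref{thm:main}, let $\beta\le r$ and let $\theta^{(0)}$ have a bounded density $f^{(0)}$. Then $\theta^{(k)}$ has a density $f^{(k)}$ with
\[
\sup_{\Omega}\Big|\frac{f^{(k)}}{p_\lambda}-1\Big|\le(1-a_r)^k\,\sup_\Omega\frac{f^{(0)}}{p_\lambda}.
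\]
\end{cor}

\section{Conclusion}\label{sec:conc}

Doeblin's argument applies to \AdamMCMC once it is restricted to distributions with a first moment bound on the momenta. This gives a short proof of the approximation theorem of \citet{bkst} and strengthens it to geometric convergence for all $\beta_1,\beta_2<1$.

As in their work, the rate is poor in high dimension, and we have not tried to optimize it. The analysis also shares the scope of their theorems. It covers noisy momenta with the exact acceptance probability \eqref{eq:accept}, and not the practical variant that omits the momentum noise and the correction term.

\appendix
\section{Proofs}\label{sec:proofs}

None of the cited results is used below.

\subsection{Proof of Theorem~\ref{thm:invariance}}

Let $(\theta,m)\sim f$ and let $\tilde m$ be given by \eqref{eq:momentum}. Conditionally on $\theta$, the pairs $(m_{l,i},\tilde m_{l,i})$ are independent and bivariate Gaussian. Both entries of a pair have the mean $g_{l,i}(\theta)$ and the variance $s_l^2=\beta_l^2s_l^2+\rho_l^2$, so swapping them does not change their joint law. Thus $Q$ is reversible.

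Under $H_k$, a rejection leaves the state unchanged. By \eqref{eq:accept}, accepted moves started from $f$ have the density
\[
f(\theta,m)q_{1,k}(\tau|\theta,m)\alpha_k(\tau|\theta,m)
=\min\big\{f(\theta,m)q_{1,k}(\tau|\theta,m),\,f(\tau,m)q_{1,k}(\theta|\tau,m)\big\},
\]
which is symmetric in $\theta$ and $\tau$. Thus $H_k$ is reversible too, and $fQH_k=f$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\beta\le r$ and set
\[
B:=\sup_\Omega|g|+\sqrt{P(\rho_1^2+\rho_2^2)},\qquad R:=\frac{2B}{1-r}.
\]
Let $\M$ be the class of probability measures $\mu$ on $\Omega\times\R^{2P}$ with $\int|m|\dd\mu\le R$. Since $s_l\le\rho_l/(1-r)$, we have for every $\theta\in\Omega$
\begin{equation}\label{eq:start}
\int|m|f(m|\theta)\dd m\le|g(\theta)|+\sqrt{P(s_1^2+s_2^2)}\le R.
\end{equation}
So $\M$ contains both $f$ and the initial distribution $\mu_0$ of the chain.

\medskip
\emph{Step 1: A common component.} Let $S:=\Omega\times\{|m|\le2R\}$. An accepted move from $(\theta,m)\in S$ to $(\tau,\tilde m)\in S$ has the density
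\begin{equation}\label{eq:density}
q_2(\tilde m|\theta,m)\,\min\bigg\{q_{1,k}(\tau|\theta,\tilde m),\;
e^{\lambda(L_n(\theta)-L_n(\tau))}\frac{f(\tilde m|\tau)}{f(\tilde m|\theta)}\,q_{1,k}(\theta|\tau,\tilde m)\bigg\}.
\end{equation}
By \eqref{eq:adam}, $|u_k(\tilde m)|\le U:=2\gamma R/(\delta(1-r))$. Every Gaussian density in \eqref{eq:density} therefore has its argument and its mean in a fixed bounded set, and its covariance eigenvalues in $[\sigma^2,\sigma^2+\sigma_\nabla^2U^2]$ or $[\rho_l^2,\rho_l^2/(1-r^2)]$. All these densities are thus bounded above and away from zero. As $L_n$ is bounded, \eqref{eq:density} is at least some $c>0$ that does not depend on the two points, on $k$ or on $\beta_1,\beta_2\le r$.

For $\mu\in\M$, Markov's inequality gives $\mu(S)\ge1/2$. With $\nu$ the uniform distribution on $S$, it follows that
\[
\mu K_k\ge a_r\nu,\qquad\text{where }a_r:=\tfrac12\min\{c\operatorname{vol}(S),\,1-r\}.
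\]
In other words, there is a probability measure $\mu'$ with
\begin{equation}\label{eq:split}
\mu K_k=a_r\nu+(1-a_r)\mu'.
\end{equation}

\emph{Step 2: The remainder stays in $\M$.} The triangle inequality in \eqref{eq:momentum} gives $\E\big[|\tilde m|\,\big|\,\theta,m\big]\le r|m|+B$, and the M-H step does not change $\tilde m$. Hence
\[
(1-a_r)\int|m|\dd\mu'\le\int|m|\dd(\mu K_k)\le rR+B=\frac{1+r}2R\le(1-a_r)R,
\]
that is, $\mu'\in\M$.

\medskip
\emph{Step 3: Iteration.} For $\mu,\eta\in\M$, the common component in \eqref{eq:split} cancels:
\begin{equation}\label{eq:cancel}
(\mu-\eta)K_k=(1-a_r)(\mu'-\eta')\qquad\text{with }\mu',\eta'\in\M.
\end{equation}
By Theorem~\ref{thm:invariance} and $k$ applications of \eqref{eq:cancel},
\[
\mathbb P^{(\theta^{(k)},m^{(k)})}-f=(\mu_0-f)K_0\cdots K_{k-1}
\]
is $(1-a_r)^k$ times a difference of two probability measures. Evaluating it on sets $A\times\R^{2P}$ proves \eqref{eq:geometric}. Finally, \eqref{eq:original} follows from \eqref{eq:geometric} if $\beta\le1/2$, and from $\TV\le1<2\beta$ otherwise.\qed

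\subsection{Proof of Corollary~\ref{cor:density}}

Put $h:=f^{(0)}/p_\lambda$, which is bounded on $\Omega$, and let $\psi$ be a bounded measurable function of $\theta$. Since $Q$ does not move the weights, $Qh=h$ and $Q\psi=\psi$. By Theorem~\ref{thm:invariance}, $Q$ and all $H_j$ are self-adjoint on $L^2(f)$, so that
\[
\E\big[\psi(\theta^{(k)})\big]=\langle h,\,QH_0\cdots QH_{k-1}Q\psi\rangle_{L^2(f)}
=\langle K_{k-1}\cdots K_0h,\,\psi\rangle_{L^2(f)}.
\]
Let $\mu_\theta$ be the law of $(\theta,m)$ for fixed $\theta\in\Omega$ and $m\sim f(\cdot|\theta)$. The last display shows that $\theta^{(k)}$ has the density $f^{(k)}(\theta):=p_\lambda(\theta)\int h\dd(\mu_\theta K_{k-1}\cdots K_0)$. As $f$ is invariant and $\int h\dd f=1$,
\[
\frac{f^{(k)}(\theta)}{p_\lambda(\theta)}-1=\int h\dd\big((\mu_\theta-f)K_{k-1}\cdots K_0\big).
\]
We have $\mu_\theta\in\M$ by \eqref{eq:start}, and \eqref{eq:cancel} can be applied to the kernels in any order. The right-hand side is therefore $(1-a_r)^k$ times a difference of two numbers in $[0,\sup_\Omega h]$.\qed

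\end{document}
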